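\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}
\newcommand{\EE}{\mathbb E}\newcommand{\FF}{\mathbb F}
\newcommand{\Reg}{\mathrm{Reg}}\newcommand{\MReg}{\overline{\mathrm{Reg}}}
\newcommand{\Ldim}{\mathrm{Ldim}}\newcommand{\VC}{\mathrm{VC}}
\newcommand{\poly}{\mathrm{poly}}

\title{\textbf{Oracle-efficient online multi-group learning at optimal rates\\ against worst-case adversaries}}
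\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online multi-group learner must compete with the best classifier from a class $\cH$ on every group in a family $\cG$. We show that whenever this is possible against a worst-case adversary, it is possible with polynomially many calls to an optimization oracle, where the degree of the polynomial is an absolute constant. If $\cG$ and $\cH$ have finite Littlestone dimension, our first algorithm has regret $O(\sqrt{T_g\log T})$ on every group that occurs in $T_g$ of the $T$ rounds. This answers, in the fully adversarial setting, a question of Deng, Hsu, and Liu about infinite classes. For every learnable pair $(\cG,\cH)$, including pairs of infinite VC dimension, our second algorithm has regret $O(\sqrt T\log T)$. Neither rate can be improved in general, even with unlimited computation. The hidden constants are exponential in the dimensions of the classes.
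\end{abstract}

\section{Introduction}\label{sec:intro}

In online multi-group learning \cite{BL20}, contexts $x_1,\dots,x_T$ arrive in sequence and a learner predicts a label for each. We are given a family $\cG$ of possibly overlapping sets of contexts, called groups, and a class $\cH$ of classifiers. On the rounds that fall in any one group, the learner should do nearly as well as the best classifier for that group. When contexts describe people, this says that no subpopulation would have been served much better by a model of its own.

Families that capture intersections of attributes are too large to list. Deng, Hsu, and Liu \cite{DHL24} therefore studied learners that reach $\cG$ and $\cH$ only through an optimization oracle. Their results for infinite classes assume i.i.d.\ or smoothed contexts, and give regret that grows at least like $\sqrt T$ however small the group is. Such a bound says nothing about a group with $T_g\le\sqrt T$ occurrences. Their bounds in terms of $T_g$ require finite classes and a suitable perturbation matrix. They asked for oracle-efficient algorithms with regret sublinear in $T_g$ for infinite classes, and in more general settings.

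We consider the most general setting, in which the sequence is arbitrary. A barrier of Hazan and Koren \cite{HK16} rules out oracle-based learners whose cost is polynomial in the dimension of the class. It leaves open the basic question of what happens as the horizon grows: if a pair $(\cG,\cH)$ can be learned, can it be learned at the best possible rate with $T^{O(1)}$ oracle calls, the exponent being independent of the pair?

\subsection{Summary of Results}

We give two algorithms that use the oracle of \cite{DHL24} and assume nothing about the sequence. Below, $d$ and $k\le d$ bound the Littlestone and VC dimensions of the relevant families. Both algorithms use $\poly(T,2^d)$ time and oracle calls.

\begin{enumerate}
\item \textbf{Regret that scales with the group.} If $\cG$ and $\cH$ have finite Littlestone dimension, we obtain regret $2^{O(dk)}\sqrt{T_g\log T}$ on all groups simultaneously (Theorem~\ref{thm:group}). On a group where some classifier has zero loss, the regret is $2^{O(dk)}\log T$.

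\item \textbf{Every learnable pair is oracle-efficiently learnable.} Let $\cD$ consist of the sets $g\cap\{h\ne h'\}$ with $g\in\cG$ and $h,h'\in\cH$. If $\cD$ has finite Littlestone dimension, we obtain regret $2^{O(dk)}\sqrt T\log T$ (Theorem~\ref{thm:all}). Here $\cG$ and $\cH$ may have infinite VC dimension. If $\cD$ has infinite Littlestone dimension, every learner has linear regret (Theorem~\ref{thm:lower}(a)).

\item \textbf{Both rates are optimal, including the logarithms.} Regret $\Omega(\sqrt{n\log(T/n)})$ on a group of size at most $n$ is unavoidable when the groups are the rows and columns of a table (Proposition~\ref{prop:rows}). In terms of $d=\Ldim(\cD)$, the worst-case regret without computational limits is $\Theta(d\sqrt T\log T)$ for large $T$ (Theorems~\ref{thm:all} and~\ref{thm:lower}(b)). For a single group it is $\Theta(\sqrt{dT})$ \cite{BPS09,ABD21}.
\end{enumerate}

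Table~\ref{tab} compares these bounds with earlier ones. Our main tool is a way to sample from a nonnegative weighting of $T^{2^{O(d)}}$ experts, given only the ability to find the best expert in certain subsets. The weights are not exponential weights, but they support the same analysis with a loss that does not depend on $T$.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Contexts & Classes & Regret on $g$ & Lists $\cG$\\
\midrule
\cite{BL20,AAK24} & arbitrary & finite & $\sqrt{T_g}$ & yes\\
\cite{DHL24} & $\sigma$-smooth & finite VC dimension & $\sqrt{T\log T/\sigma}$ & no\\
\cite{DHL24} & known set of size $n$ & finite & $n^{1/4}\sqrt{T_g}$ & no\\
Theorem~\ref{thm:group} & arbitrary & finite Littlestone dimension & $\sqrt{T_g\log T}$ & no\\
Theorem~\ref{thm:all} & arbitrary & every learnable pair & $\sqrt T\log T$ & no\\
\bottomrule
\end{tabular}
\caption{Regret bounds, omitting factors that depend only on $\cG$ and $\cH$. These factors are polynomial in the dimensions or log-cardinalities in the first three rows, and exponential in the last two.}
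\label{tab}
\end{table}

\subsection{Related Work}

Blum and Lykouris \cite{BL20} reduce multi-group learning to sleeping experts \cite{FSSW97,BM07}, with one expert for each pair $(g,h)$. Acharya et al.\ \cite{AAK24} avoid listing $\cH$, and \cite{DHL24} avoid listing either class. We take from \cite{DHL24} the idea of approximating an implicit distribution over experts by repeated draws. In the batch setting \cite{RY21,TH22}, Okoroafor \cite{Oko26} recently obtained nearly optimal sample complexity for VC classes with a joint oracle. That result relies on i.i.d.\ contexts and does not adapt to group size. Recent oracle-efficient learners for an unknown context distribution \cite{BH26} or base measure \cite{VBRS26} also need randomness in the contexts.

For one group and arbitrary contexts, Assos et al.\ \cite{AAD23} and Kozachinskiy and Steifer \cite{KS24} give oracle-based learners that make $2^{O(d)}$ mistakes on realizable sequences. Exponential dependence on $d$ is unavoidable in such oracle models \cite{KS24,AHR25}. The reduction of Ben-David, P\'al, and Shalev-Shwartz \cite{BPS09} turns these learners into agnostic ones at a cost of $T^{2^{O(d)}}$ calls. Attias, Hanneke, and Ramaswami \cite{AHR26} lower the cost to $O(T^{k+1})$ calls to a weaker consistency oracle, by discarding unrealizable experts and counting the rest with Sauer's lemma. We use the same experts and the same count, but we never list them. For one group, Theorem~\ref{thm:group} thus moves $k$ from the exponent of $T$ into the constant of the regret.

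Our analysis also uses two known devices: the product update and its second-order bound \cite{CMS07,GSE14}, and the lookback strategy of Dawid et al.\ \cite{DRS11}, which secures the square root of a gambler's highest past capital.

\section{Preliminaries}

\subsection{Notation}

The context space is $\cX$, the label space is $\cY=\{-1,1\}$, and the horizon $T\ge2$ is known. We identify sets with their indicator functions. The \emph{trace} of a set $f$ on $x_1,\dots,x_t$ is $(f(x_1),\dots,f(x_t))$. A family \emph{shatters} a complete binary tree with contexts at its internal nodes if every root-to-leaf path, read as a sequence of bits, is the trace of some member on the contexts along that path. The Littlestone dimension $\Ldim$ is the supremum of the depths of shattered trees \cite{Lit88}. Our dimension bounds satisfy $1\le k\le d$ and are known to the learner.

\begin{fact}\label{fact:dim}
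\emph{(a)} A family of VC dimension at most $k$ has at most $(T+1)^k$ traces on $T$ contexts (Sauer's lemma).

\emph{(b)} Apply a fixed Boolean function to $O(1)$ sets, each taken from a family of Littlestone dimension at most $d$. The resulting family has Littlestone dimension $O(d)$ \cite{GGKM21}. By (a), the analogous statement holds for VC dimension.

\emph{(c)} If $\Ldim(\cF)=\infty$, then for every $n$ there are contexts $x_1,\dots,x_n$ and sets $f_1,\dots,f_n\in\cF$ such that $x_j\in f_i$ exactly when $j\le i$. On these contexts the sets have Littlestone dimension at least $\lfloor\log_2n\rfloor$ (Shelah and Hodges; see \cite{ALMM19}).
\end{fact}

\subsection{Online Multi-Group Learning}

Fix a loss $\ell:\cY\times\cY\to[0,1]$. In round $t$, Nature chooses $(x_t,y_t)$ as a function of the past and reveals $x_t$. The learner draws a prediction $\hat y_t$ from a distribution of its choice and then sees $y_t$. For a group $g$, put
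\[
T_g=\sum_{t=1}^Tg(x_t),\qquad L_g=\min_{h\in\cH}\sum_{t=1}^Tg(x_t)\ell(h(x_t),y_t),\qquad
\Reg_T(\cH,g)=\sum_{t=1}^Tg(x_t)\ell(\hat y_t,y_t)-L_g .
\]
The pair $(\cG,\cH)$ is \emph{learnable} if, for the zero-one loss, some learner has $\EE[\Reg_T(\cH,g)]\le o(T)$ uniformly over groups and over Nature's strategies.

Let $\bar\ell_t$ be the mean of $\ell(\hat y_t,y_t)$ over the draw of $\hat y_t$. Define $\MReg_T(\cH,g)$ in the same way as the regret, with $\bar\ell_t$ in place of $\ell(\hat y_t,y_t)$. The two have the same expectation for each $g$. We bound $\MReg_T$ for all groups at once with probability $1-1/T$, which bounds the expected regret up to an additive $1$.

It is convenient to measure predictions against a fixed $h_0\in\cH$. Let $q_t$ be the probability of predicting $-h_0(x_t)$, and let
$\Delta_t=\ell(h_0(x_t),y_t)-\ell(-h_0(x_t),y_t)\in[-1,1]$. Define
\[
a_{g,h}=g\cap\{h\ne h_0\},\qquad b_{g,h}=g\cap\{h=h_0\},
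\]
and let $\cA$ and $\cB$ be the families of all sets $a_{g,h}$ and $b_{g,h}$. Then
\begin{equation}\label{eq:split}
\MReg_T(\cH,g)=\max_{h\in\cH}\big[R^+(a_{g,h})+R^-(b_{g,h})\big],
\end{equation}
where $R^+(a)=\sum_ta(x_t)(1-q_t)\Delta_t$ and $R^-(b)=-\sum_tb(x_t)q_t\Delta_t$.

\subsection{Group Oracle-Efficiency}

\begin{definition}[$(\cG,\cH)$-optimization oracle, exact case of \cite{DHL24}]
Given contexts $x_1,\dots,x_n$ and functions $c_i:\{0,1\}\times\cY\to\mathbb R$, the oracle returns a pair $(g,h)\in\cG\times\cH$ that maximizes $\sum_ic_i(g(x_i),h(x_i))$. Ties are broken by an arbitrary fixed rule.
\end{definition}

One call supplies $h_0$. One call also maximizes a weighted sum $\sum_ic_if(x_i)$ over $f\in\cA$, or over $f\in\cB$. By adding large weights, we can do so subject to prescribed values of $f$ at given contexts, or learn that no $f$ has these values. We count real arithmetic and evaluations of returned functions at unit cost. Throughout, $\poly$ denotes a polynomial of absolute degree.

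\begin{theorem}[\cite{KS24}]\label{thm:ks}
There is a deterministic online learner that makes at most $M=O(256^d)$ mistakes on every sequence labeled by a member of a family $\cF$ with $\Ldim(\cF)\le d$. It accesses $\cF$ at most once per mistake, by asking for a member consistent with a subset of the examples seen. Each prediction takes time $O(M)$.
\end{theorem}

\section{Warm-up: Betting on a Family of Sets}\label{sec:bet}

Both algorithms are built on the following game.

\begin{definition}[Bettor]
In each round $t\le T$, a \emph{bettor} sees $x_t$, announces a stake $w_t\ge0$, and then sees a return $\rho_t\in[-\frac12,1]$. Its capital is $W_t=4+\sum_{s\le t}w_s\rho_s$. It \emph{succeeds for $\cF\subseteq2^\cX$ with constant $K$} if, at all times $t$,
\begin{equation}\label{eq:bet}
W_t>0\qquad\text{and}\qquad\max_{f\in\cF}\sum_{s\le t}f(x_s)\ln(1+\rho_s)\le K\ln(T+W_t).
\end{equation}
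\end{definition}

In words, if the returns on some set in $\cF$ have been very favorable, then the bettor is rich. For finite $\cF$ this is easy. Divide the capital equally among the sets, and let $f$ stake its whole share whenever $x_t\in f$. Then $W_t=\frac4{|\cF|}\sum_f\prod_{s\le t}(1+f(x_s)\rho_s)$. A family with mistake bound $M$ can be replaced by $(T+1)^M$ experts \cite{BPS09} and treated in the same way. The difficulty is to avoid the sum over experts.

Suppose that we can optimize over $\cF$ as in Section~2.3. Suppose also that we have a deterministic online \emph{predictor} that uses $\poly(T,M)$ time and oracle calls. Call a sequence of at most $T$ contexts \emph{$(M,k)$-tame} if $\cF$ has at most $(T+1)^k$ traces on it and the predictor makes at most $M$ mistakes on each of these traces.

\begin{theorem}\label{thm:bet}
Let $M,k\ge1$ and $\varepsilon\in(0,1)$. There is a randomized bettor that uses $\poly(T,M,k,\log\frac1\varepsilon)$ time and oracle calls and has the following guarantee. Against every adaptive opponent whose context sequence is $(M,k)$-tame, it succeeds for $\cF$ with constant $K=(2Mk)^{O(k)}$, with probability at least $1-\varepsilon$.
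\end{theorem}

\paragraph{Technical details.}
The proof is in Appendix~\ref{app:bet}. The experts are the leaves of a tree of depth $M$, and the oracle tells us the best score below any node. This determines the total exponential weight below the node only to within a factor $T^{O(M)}$, which is far too coarse for rejection sampling. We deal with this in three steps.

First, we score an expert by its highest past capital. Scores then never decrease, and we may reduce our holding of an expert at any time. So we need not match exponential weights. It is enough that no weight grows faster than the exponential of its score.

Second, we sample a leaf in stages from the top down. Each stage multiplies the scores by a factor that is $\theta\ll1/M$ times the one used in the next stage. The error $T^{O(M)}$ inherited from the next stage is then raised to the power $\theta$, and becomes harmless.

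Third, each stage costs a factor $1/\theta$ in $K$, so we want few stages. We let a stage descend far enough that each internal node it can select has probability $O(1/T)$. Only $(T+1)^{k+1}$ nodes have distinguishable experts below them, so $O(k)$ stages suffice to pass all of these with high probability.

\section{Group-Dependent Regret for Littlestone Classes}\label{sec:group}

Algorithm~\ref{alg:group} lets bettors wager that the learner is wrong on some group. It then chooses the prediction that keeps their total capital constant.

\begin{algorithm}[ht]
\caption{Group-dependent regret}\label{alg:group}
\begin{algorithmic}[1]
\STATE Let $I=\lceil\log_2T\rceil$. For each $\eta\in\{2^{-1},\dots,2^{-I}\}$, start a bettor for $\cA$ and a bettor for $\cB$, each with $\varepsilon=1/(2IT)$.
\FOR{$t=1,\dots,T$}
\STATE Show $x_t$ to the bettors and collect their stakes $w_t^{\cA,\eta}$ and $w_t^{\cB,\eta}$.
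\STATE Let $u=\sum_\eta\eta w_t^{\cA,\eta}$ and $v=\sum_\eta\eta w_t^{\cB,\eta}$. Set $q_t=u/(u+v)$, with $0/0=0$.
\STATE Predict $-h_0(x_t)$ with probability $q_t$ and $h_0(x_t)$ otherwise. Observe $y_t$.
\STATE Give the return $\eta(1-q_t)\Delta_t$ to bettor $(\cA,\eta)$ and $-\eta q_t\Delta_t$ to bettor $(\cB,\eta)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:group}
Let $\cG$ and $\cH$ have Littlestone dimension at most $d$ and VC dimension at most $k$. Algorithm~\ref{alg:group} uses $\poly(T,2^d)$ time and oracle calls. Against every adaptive adversary, with probability at least $1-1/T$, all $g\in\cG$ satisfy
\[
\MReg_T(\cH,g)\le2^{O(dk)}\min\Big\{\sqrt{T_g\log T},\ \sqrt{L_g\log T}+\log T\Big\}.
\]
\end{theorem}

\begin{proof}
By Fact~\ref{fact:dim} and Theorem~\ref{thm:ks}, every sequence is $(2^{O(d)},O(k))$-tame for both $\cA$ and $\cB$. So with probability at least $1-1/T$ all bettors succeed with $K=2^{O(dk)}$. Their total capital changes by $u(1-q_t)\Delta_t-vq_t\Delta_t=0$ in each round. All capitals are positive, so each is at most $8I$. Put $\Lambda=K\ln(T+8I)$.

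Fix $g$, and let $h$ attain $L_g$. Put $r_t=g(x_t)(\bar\ell_t-\ell(h(x_t),y_t))$ and $R=\sum_tr_t$. We may assume $R\ge0$. Apply \eqref{eq:bet} to the disjoint sets $a_{g,h}$ and $b_{g,h}$ at the same $\eta$, add the two bounds, and use $\ln(1+\rho)\ge\rho-\rho^2$. This gives
\[
\eta R\le2\Lambda+\eta^2\sum_tr_t^2\le2\Lambda+\eta^2(R+2L_g),
\]
since $r_t^2\le|r_t|\le r_t+2g(x_t)\ell(h(x_t),y_t)$. As $\eta\le\frac12$, we get $R\le4\Lambda/\eta+4\eta L_g$. Some available $\eta$ is within a factor $2$ of $\min\{\frac12,\sqrt{\Lambda/L_g}\}$, so $R=O(\sqrt{\Lambda L_g}+\Lambda)$. Both $R$ and $L_g$ are at most $T_g$, so also $R=O(\sqrt{\Lambda T_g})$.
\end{proof}

\begin{remark}
If efficient predictors with mistake bound $M$ are known for $\cA$ and $\cB$, they can replace Theorem~\ref{thm:ks}. The constant becomes $(2Mk)^{O(k)}$ and the cost becomes $\poly(T,M,k)$.
\end{remark}

Thus the regret is $o(T_g)$ on every group with $T_g=\omega(\log T)$. The next result, proved in Appendix~\ref{app:lower}, shows that the horizon must enter in this way.

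\begin{proposition}\label{prop:rows}
Let $\cG$ consist of the rows and columns of $\mathbb N^2$, so that $\Ldim(\cG)\le2$. Let $\cH$ consist of the two constant classifiers, let $\ell$ be the zero-one loss, and let $\log_2T\le n\le T/2$. For every learner there are a sequence and a group $g$ with $T_g\le n$ and $\EE[\Reg_T(\cH,g)]=\Omega(\sqrt{n\log(T/n)})$.
\end{proposition}

\section{Group Oracle-Efficiency for Every Learnable Pair}\label{sec:all}

Recall the family
\[
\cD=\big\{g\cap\{h\ne h'\}:g\in\cG,\ h,h'\in\cH\big\}.
\]
Suppose that $\cX\in\cG$ and that $\cH$ contains a classifier and its negation. Then $\Ldim(\cD)$ is finite exactly when $\Ldim(\cG)$ and $\Ldim(\cH)$ are, and Theorem~\ref{thm:group} applies. In general the condition on $\cD$ is weaker, because groups matter only where classifiers disagree. For example, let $\cH$ contain the classifiers that alter $h_0$ on at most one row of $\mathbb N^2$. Let $\cG$ contain $\cX$ and all sets that meet each row at most once. Then $\VC(\cG)=\infty$ but $\Ldim(\cD)=O(1)$.

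\begin{theorem}\label{thm:all}
Let $\Ldim(\cD)\le d$ and $\VC(\cD)\le k$. Algorithm~\ref{alg:all} in Appendix~\ref{app:all} uses $\poly(T,2^d)$ time and oracle calls. Against every adaptive adversary, with probability at least $1-1/T$, all $g\in\cG$ satisfy
\[
\MReg_T(\cH,g)\le2^{O(dk)}\sqrt T\log T .
\]
Without limits on computation, the bound improves to $O(d\sqrt T\log T)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\ell$ be the zero-one loss.
\begin{enumerate}
\item[(a)] If $\Ldim(\cD)=\infty$, then for every $T$ and every learner there are a sequence and a group with expected regret at least $T/6$.
\item[(b)] For every $d\ge8$ there is a pair $(\cG,\cH)$ with $\Ldim(\cD)=O(d)$ such that, for all sufficiently large $T$ and every learner, there are a sequence and a group with expected regret $\Omega(d\sqrt T\log T)$. For this pair, no learner has expected regret $\sqrt{T_g}(\log T)^{O(1)}$ on all groups.
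\end{enumerate}
\end{theorem}

By part (a), Theorem~\ref{thm:all} covers every learnable pair. By part (b), its rate cannot be improved in general, and the guarantee of Theorem~\ref{thm:group} does not extend to all such pairs. Both parts are proved in Appendix~\ref{app:lower}.

\paragraph{Technical details.}
The family $\cA$ is contained in $\cD$, so it has a tree of experts. The family $\cB$ may have infinite VC dimension, so it need not admit a bettor. However, $\cB$ is simple inside any one member of $\cA$. We therefore give each expert for $\cA$ its own bettor for $\cB$. This bettor limits how strongly its expert may push the learner away from $h_0$, and the learner adds up the resulting odds using the sampled weights. Each bettor costs $O(\log T)$ per unit of weight, and we show that the total weight ever assigned to new bettors is $O(1)$.

\section{Conclusion and Future Work}

For binary classification against a worst-case adversary, an optimization oracle suffices to learn every learnable pair $(\cG,\cH)$, at rates that are optimal in the worst case over pairs. Several questions remain. We do not know whether the constant $2^{O(dk)}$ can be lowered to $2^{O(d)}$ while the number of calls stays polynomial. The degree of that polynomial is large, and we have not tried to reduce it. Finally, families such as halfspaces have infinite Littlestone dimension, and for them assumptions like those of \cite{DHL24} remain necessary.

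\appendix

\section{Proof of Theorem~\ref{thm:bet}}\label{app:bet}

In Appendices~\ref{app:bet} and~\ref{app:all} we set
\[
J=2k+14,\qquad N=\max\{T+1,\ 9(M+1)^2,\ J+1,\ 64\},\qquad\delta=N^{-7},\qquad\theta=\frac1{8(M+1)J}.
\]
We write $|\nu|$ for the total mass of a nonnegative measure $\nu$.

\subsection{The sampling lemma}

Consider a rooted ordered tree of depth at most $M$, with at most $N$ children per node. Each leaf $\lambda$ has scores with $z_\lambda(0)=0$ and $z_\lambda(t)-z_\lambda(t-1)\in[0,1]$ for $t\le T$. Let $m_u(t)$ be the largest score at time $t$ of a leaf below the node $u$. Call $u$ \emph{split} if two leaves below it have different scores at some time. We also use a dummy leaf $\bot$, outside the tree, whose score is always $0$.

\begin{lemma}\label{lem:sample}
Suppose that at most $N^{k+1}$ nodes are split. There are numbers $1\le Z_0\le Z_1\le\cdots$ with $Z_0\le2$, and nonnegative measures $\nu_t$ on the leaves and $\bot$, where $Z_t$ and $\nu_t$ depend only on the scores up to time $t$, such that:
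\begin{enumerate}
\item[(i)] $Z_t/N\le|\nu_t|\le Z_t$.
\item[(ii)] $\max_\lambda z_\lambda(t)\le K_0\ln(NZ_t)$, where $K_0=7(M+1)\theta^{-J}=(2Mk)^{O(k)}$.
\item[(iii)] $\nu_t(\lambda)\le e^{z_\lambda(t)-z_\lambda(t-1)}\nu_{t-1}(\lambda)+\xi_t(\lambda)$ for all $\lambda$, where $\xi_t\ge0$ and $|\xi_t|\le N^{-5}Z_t$.
\item[(iv)] With $\poly(N)$ time and evaluations of the values $m_u(s)$, $s\le t$, one can compute $Z_t$ and draw a pair $(\lambda,\gamma)$ such that $\gamma\in[0,1]$ and $\nu_t(\lambda')=Z_t\,\EE[\gamma\mathbf 1\{\lambda=\lambda'\}]$ for all $\lambda'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Tables.} For each node $v$ and each stage $j\in\{1,\dots,J\}$ we define a table $(v,j)$. It holds some nodes $u$ from the subtree of $v$, each with a mass $\mu_u$, and its total is $Z_v^j=1+\sum_u\mu_u$. The \emph{target mass} of $u$ at time $t$ is
\[
\delta^{1+\mathrm{dist}(v,u)}\exp(\theta^jm_u(t)).
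\]
At time $0$ the table holds only $v$, unfrozen, with mass $\delta$. At each time $t\ge1$ it is updated in two steps.
\begin{enumerate}
\item Set the mass of every unfrozen node to its target. Let $Z'$ be the resulting total.
\item Freeze every unfrozen internal node whose mass exceeds $Z'/N$. Add its children to the table, unfrozen, with their target masses.
\end{enumerate}
A frozen node stays in the table and its mass never changes again. Put $Z_v^0=\exp(m_v(t))$ and $Z_t=Z_{\mathrm{root}}^J$. After each update, the following hold.

(a) \emph{Each $Z_v^j$ is nondecreasing in time, and $\delta^{M+1}\le Z_v^j\exp(-\theta^jm_v)\le2$.} This is trivial for $j=0$. For $j\ge1$, masses never decrease and never exceed their targets. The upper bound follows from $1+\delta\sum_{i\ge0}(\delta N)^i\le2$. For the lower bound, walk from $v$ to a leaf of score $m_v$. The first unfrozen node $u$ on this path is in the table, has its target mass, and has $m_u=m_v$.

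(b) \emph{The nodes added in one update have total mass at most $N^{-6}Z_v^j$.} A new child has at most $\delta$ times the mass of its parent, and a parent has at most $N$ children.

(c) \emph{Every internal node in the table has mass at most $3Z_v^j/N$.} After an update, an unfrozen internal node has mass at most $Z_v^j/N$. For an old node this follows from step 2, and a new node has mass at most $\delta Z_v^j$. The next update multiplies this mass by at most $e$ before the node can be frozen.

Claim (ii) follows from the lower bound in (a) at the root.

\emph{The draw.} Let $u_J$ be the root. For $j=J,\dots,1$, draw from the table $(u_j,j)$ as follows. With probability $1/Z_{u_j}^j$, stop and output $\bot$. Otherwise move to a node $u_{j-1}$ of the table, where $u$ is chosen with probability $\mu_u/Z_{u_j}^j$. If we reach $u_0$, output the leftmost leaf below it. In either case let
\[
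\gamma=\prod_j\Big(\tfrac12Z_{u_j}^j\exp(-\theta^jm_{u_j})\Big)^\theta,
\]
with the product over those $j<J$ for which $u_j$ was drawn. Define $\nu_t$ by the formula in (iv). By (a), each factor lies between $N^{-8(M+1)\theta}=N^{-1/J}$ and $1$. Hence $\gamma\in[1/N,1]$, which proves (i).

An update freezes at most $N$ nodes, so a table has at most $1+N^2T$ entries. A draw visits at most $J$ tables, and each can be rebuilt from time $0$ using only the values $m_u(s)$. This proves (iv).

\emph{Growth.} Call a possible run of the draw a \emph{chain}, and let $u_i$ be its last node. Write $\mu_{u_j}$ for the mass of $u_j$ in the table $(u_{j+1},j+1)$. The contribution of the chain to $\nu_t$ is $Z_t\gamma$ times its probability, which equals
\[
\prod_{j=i}^{J-1}\Big[2^{-\theta}\cdot\mu_{u_j}\exp(-\theta^{j+1}m_{u_j})\cdot\big(Z_{u_j}^j\big)^{\theta-1}\Big]\times
\begin{cases}1&\text{if the output is }\bot,\\ \exp(m_{u_0})&\text{otherwise.}\end{cases}
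\]
The quantity $\mu_{u_j}\exp(-\theta^{j+1}m_{u_j})$ is constant until $u_j$ is frozen and nonincreasing afterwards. By (a) and $\theta<1$, each bracket is therefore nonincreasing in time. If $u_0$ is not split, then $m_{u_0}$ is the score of the output leaf.

Consider a chain that was already possible at time $t-1$ and does not reach a split $u_0$. Its contribution grows by a factor of at most $e^{z_\lambda(t)-z_\lambda(t-1)}$, where $\lambda$ is its output. Let $\xi_t$ be the contribution of all other chains. Since $\gamma\le1$, it suffices to show that these have probability at most $N^{-5}$.

By (b), the probability of drawing a node added at time $t$ is at most $JN^{-6}$. If $u_0$ is split, then every node of the chain is internal, so by (c) the chain has probability at most $(3/N)^J$. All nodes of a chain lie on the path from the root to $u_0$, so at most $(M+1)^J$ chains reach a given $u_0$. The probability of reaching a split $u_0$ is thus at most
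\[
N^{k+1}\big(3(M+1)/N\big)^J\le N^{k+1-J/2}=N^{-6}.
\]
Since $J+1\le N$, this proves (iii).
\end{proof}

We will use the lemma to estimate sums. Let $\phi$ be a function on leaves with values in $[0,1]$. By Hoeffding's inequality, the average $\hat\phi$ of $Z_t\gamma\phi(\lambda)$ over $\lceil N^6\ln(2/\varepsilon')\rceil$ fresh draws satisfies
\begin{equation}\label{eq:est}
\Big|\hat\phi-\sum_\lambda\nu_t(\lambda)\phi(\lambda)\Big|\le N^{-3}Z_t\qquad\text{with probability at least }1-\varepsilon'.
\end{equation}

\subsection{The tree of experts}\label{app:tree}

Fix $\cF$ and its predictor. A \emph{schedule} is a sequence of $M$ numbers from $\{1,\dots,T+1\}$ that increases strictly, except that $T+1$ may repeat. The nodes of our tree are the prefixes of schedules, and the leaves are the schedules.

A schedule $\lambda$ generates bits $p_1^\lambda,p_2^\lambda,\dots$ as follows. Train the predictor on $(x_s,p_s^\lambda)_{s<t}$, take its prediction at $x_t$, and flip it if $t$ occurs in $\lambda$. We call $\lambda$ \emph{alive at $t$} if $(p_1^\lambda,\dots,p_t^\lambda)$ is a trace of $\cF$, and we stop the simulation as soon as this fails. Put $e_t^\lambda=p_t^\lambda$ if $\lambda$ is alive at $t$, and $e_t^\lambda=0$ otherwise. Put $e_t^\bot=0$. Each $e_t^\lambda$ can be computed with $\poly(T,M)$ time and oracle calls once $x_t$ is known.

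\begin{lemma}\label{lem:tree}
On an $(M,k)$-tame sequence, the following hold.
\begin{enumerate}
\item[(i)] Every $f\in\cF$ has a leaf $\lambda$ with $e_t^\lambda=f(x_t)$ for all $t$.
\item[(ii)] At most $(T+1)^{k+1}$ nodes have two leaves below them with different sequences $e^\lambda$.
\item[(iii)] Given a node $u$ and reals $c_1,\dots,c_t$, the maximum of $\sum_{i\le s}c_ie_i^\lambda$ over $0\le s\le t$ and leaves $\lambda$ below $u$ can be computed with $\poly(T,M)$ time and oracle calls.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), list the rounds in which the predictor errs on the trace of $f$, and pad the list with $T+1$.

Let $\tau$ be the last entry of a node $u$, with $\tau=0$ at the root. All leaves below $u$ generate the same bits through round $\tau$. They can differ only if round $\tau$ is reached and they are alive then. In that case $u$ lists the predictor's mistakes on a trace of length $\tau$, so $u$ is determined by $\tau$ and this trace. This proves (ii).

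For (iii), for each $s\le t$ maximize $\sum_{i\le s}c_if(x_i)$ over those $f\in\cF$ that agree with the common bits through round $\min\{s,\tau\}$. Skip $s$ if there is no such $f$, and take the best result. Each leaf below $u$ attains its own maximum at a time when it is alive, so the result is not too small. Each feasible $f$ is followed through round $s$ by some leaf below $u$, as in (i), so the result is not too large.
\end{proof}

\subsection{The bettor}

For a leaf $\lambda$, define
\[
P_\lambda(t)=\prod_{s\le t}(1+e_s^\lambda\rho_s),\qquad\bar P_\lambda(t)=\max_{0\le s\le t}P_\lambda(s),\qquad z_\lambda(t)=\tfrac12\ln\bar P_\lambda(t).
\]
By Lemma~\ref{lem:tree}, with $c_s=\ln(1+\rho_s)$, these scores satisfy the hypotheses of Lemma~\ref{lem:sample}, and the values $m_u(t)$ can be computed efficiently. The stake $w_t$ is the estimate \eqref{eq:est}, with $\varepsilon'=\varepsilon/T$, of
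\[
w_t^*=\sum_\lambda\nu_{t-1}(\lambda)\,e_t^\lambda\,\frac{P_\lambda(t-1)}{\bar P_\lambda(t-1)} .
\]
With probability at least $1-\varepsilon$ we have $|w_t-w_t^*|\le N^{-3}Z_{t-1}$ in every round. Assume this holds.

Let $Y_\lambda=P_\lambda/\sqrt{\bar P_\lambda}+\sqrt{\bar P_\lambda}$, which lies between $e^{z_\lambda}$ and $2e^{z_\lambda}$. We have
\begin{equation}\label{eq:look}
Y_\lambda(t)-Y_\lambda(t-1)\le\frac{P_\lambda(t)-P_\lambda(t-1)}{\sqrt{\bar P_\lambda(t-1)}}.
\end{equation}
Indeed, this is an equality if $\bar P_\lambda$ does not change. Otherwise it reduces to $2\sqrt x\le x/\sqrt y+\sqrt y$ with $x=P_\lambda(t)$ and $y=\bar P_\lambda(t-1)$.

Let $\Phi_t=\sum_\lambda\nu_t(\lambda)e^{-z_\lambda(t)}Y_\lambda(t)$, so that $|\nu_t|\le\Phi_t\le2|\nu_t|$ and $\Phi_0\le4$. Lemma~\ref{lem:sample}(iii) and then \eqref{eq:look} give
\[
\Phi_t\le\sum_\lambda\nu_{t-1}(\lambda)e^{-z_\lambda(t-1)}Y_\lambda(t)+2|\xi_t|\le\Phi_{t-1}+w_t^*\rho_t+2|\xi_t| .
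\]
Summing over rounds and using that $Z_t$ is nondecreasing,
\[
\frac{Z_t}N\le\Phi_t\le W_t+T(N^{-3}+2N^{-5})Z_t\le W_t+\frac{Z_t}{2N}.
\]
Hence $W_t\ge Z_t/(2N)>0$. By Lemmas~\ref{lem:tree}(i) and~\ref{lem:sample}(ii), every $f\in\cF$ satisfies
\[
\sum_{s\le t}f(x_s)\ln(1+\rho_s)\le2\max_\lambda z_\lambda(t)\le2K_0\ln(2N^2W_t).
\]
This gives \eqref{eq:bet} with $K=O(K_0\ln N/\ln T)=(2Mk)^{O(k)}$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\subsection{The algorithm}

Let $M=O(256^d)$ be the bound of Theorem~\ref{thm:ks}. Since $\cA\subseteq\cD$, every sequence is $(M,k)$-tame for $\cA$. For $\cB$ we have a local substitute.

\begin{lemma}\label{lem:local}
There is a predictor for which every sequence contained in a member of $\cA$ is $(M,k)$-tame for $\cB$.
\end{lemma}

\begin{proof}
On $a_{g,h}$ we have $h=-h_0$, so there $b_{g',h'}$ coincides with $g'\cap\{h'\ne h\}\in\cD$. Hence every trace of $\cB$ on the sequence is a trace of $\cD$, and there are at most $(T+1)^k$ of them. Run the learner of Theorem~\ref{thm:ks} for $\cD$. To answer one of its requests, use one oracle call to find a set $a_{g,h}$ containing the queried contexts and another to find a set $b_{g',h'}$ with the required labels. Then return $g'\cap\{h'\ne h\}$.
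\end{proof}

Take the tree of experts for $\cA$. Put $\eta=1/\sqrt T$ and $r_t=\eta(1-q_t)$, and define
\[
G_\lambda(t)=\sum_{i\le t}e_i^\lambda r_i\Delta_i,\qquad z_\lambda(t)=\Big\lfloor\tfrac16\max_{0\le i\le t}G_\lambda(i)\Big\rfloor .
\]
By Lemma~\ref{lem:tree}, we can apply Lemma~\ref{lem:sample} to these scores efficiently. An \emph{epoch} of $\lambda$ is a maximal interval of rounds $t$ on which $z_\lambda(t-1)$ is constant. It is \emph{complete} if $z_\lambda$ increases in its last round. Since $G_\lambda$ moves by at most $1$ per round, it rises by at least $5$ over a complete epoch.

Each epoch of each leaf has its own bettor for $\cB$, with independent coins and failure probability $(T+1)^{-M}/(2T^2)$. This bettor plays only the rounds of the epoch in which $e_t^\lambda=1$. The contexts of these rounds lie in one member of $\cA$, so Lemma~\ref{lem:local} and Theorem~\ref{thm:bet} apply.

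\begin{algorithm}[ht]
\caption{Learning every learnable pair}\label{alg:all}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$. For a leaf with $e_t^\lambda=1$, let $w_t^\lambda$ be the stake of its current bettor and define its odds as $o_t^\lambda=1/(w_t^\lambda+2\eta)$. For other leaves let $o_t^\lambda=0$.
\STATE Let $\eta o_t$ be the estimate \eqref{eq:est} of $\sum_\lambda\nu_{t-1}(\lambda)\,\eta o_t^\lambda$, with $\varepsilon'=1/(2T^2)$.
\STATE Predict $-h_0(x_t)$ with probability $q_t=o_t/(1+o_t)$ and $h_0(x_t)$ otherwise. Observe $y_t$.
\STATE With $s_t^\lambda=o_t^\lambda r_t\in[0,\frac12]$, give each bettor that played the return $\exp(-s_t^\lambda\Delta_t)-1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Lines 2 and 5 are carried out lazily. The state of a bettor is determined by the values $(x_i,q_i,\Delta_i)$ and by its own coins. So we simulate it only when its leaf is drawn in line 3, replaying its epoch and storing the coins used. This does not change the distribution of the predictions. There are $\poly(N)$ draws, each costing $\poly(N)$ time and oracle calls, and $N=\poly(T,2^d)$.

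There are at most $T(T+1)^M$ bettors. With probability at least $1-1/T$, all of them succeed with $K=2^{O(dk)}$ and all estimates in line 3 are accurate. Assume this from now on.

\subsection{One epoch}

\begin{lemma}\label{lem:epoch}
Let $Q=K\ln(3T+4)$.
\begin{enumerate}
\item[(i)] Over every initial segment of an epoch of $\lambda$, each $b\in\cB$ satisfies $-\sum_tb(x_t)s_t^\lambda\Delta_t\le Q$.
\item[(ii)] Over a complete epoch of $\lambda$, we have $3\eta\sum_ts_t^\lambda\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a round that the bettor plays, and drop the indices. By the definition of the odds, $ws=r-2\eta s\le\eta$. The return $\rho=e^{-s\Delta}-1$ satisfies $|\rho|\le2s$, so the capital never exceeds $4+2T$. Since $\ln(1+\rho)=-s\Delta$, claim (i) follows from \eqref{eq:bet}.

Next, $e^x-1\le x+x^2$ for $|x|\le1$. Therefore
\[
w\rho\le-ws\Delta+ws^2\le-r\Delta+3\eta s .
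\]
At the end of a complete epoch the capital is thus at most $4-5+3\eta\sum_ts_t^\lambda$. It is positive, which gives (ii).
\end{proof}

\subsection{Summing over epochs}

Write $Z=Z_T$ and $\Xi=\sum_t|\xi_t|\le N^{-4}Z$. Since $o_tr_t=\eta q_t$, the accuracy of line 3 gives
\begin{equation}\label{eq:share}
\Big|\eta q_t-\sum_\lambda\nu_{t-1}(\lambda)s_t^\lambda\Big|\le N^{-3}Z .
\end{equation}
Call $\nu_{t-1}(\lambda)$ the \emph{weight} of $\lambda$ in round $t$. By Lemma~\ref{lem:sample}(iii), within an epoch the weight can rise only by the amounts $\xi_t(\lambda)$. Between consecutive epochs it can also be multiplied by $e$.

\emph{The total weight is bounded.} Let $S$ be the sum, over all complete epochs of all leaves, of the weight in the last round of the epoch. Each weight in such an epoch is at least the last one minus the epoch's terms $\xi_t(\lambda)$. So Lemma~\ref{lem:epoch}(ii) and \eqref{eq:share} give
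\[
S\le\Xi+3\eta\sum_{t,\lambda}\nu_{t-1}(\lambda)s_t^\lambda\le\Xi+3\eta(\eta T+N^{-2}Z)\le3+4N^{-2}Z .
\]
By Lemma~\ref{lem:sample}(i) and (iii),
\[
Z/N\le|\nu_T|\le|\nu_0|+(e-1)S+\Xi\le8+9N^{-2}Z .
\]
As $N\ge64$, it follows that $Z\le16N$, $S\le4$, and $\Xi\le16N^{-3}$.

\emph{Regret to $\cA$.} Let $a\in\cA$, and let $\lambda$ be its leaf from Lemma~\ref{lem:tree}(i). By Lemma~\ref{lem:sample}(ii),
\[
\eta R^+(a)=G_\lambda(T)\le6z_\lambda(T)+6\le6K_0\ln(16N^2)+6 .
\]

\emph{Regret to $\cB$.} Let $b\in\cB$. In one epoch of $\lambda$, the partial sums of $-b(x_t)s_t^\lambda\Delta_t$ lie in $[-T,Q]$. Suppose that the weight starts the epoch at $c$ and that its increases within the epoch sum to $V$. Then its final value and its decreases add up to $c+V$. Summation by parts gives
\[
-\sum_{t\in\text{epoch}}\nu_{t-1}(\lambda)b(x_t)s_t^\lambda\Delta_t\le Q(c+V)+TV .
\]
Over all epochs of all leaves, the values $c$ sum to at most $2+eS+\Xi$, and the values $V$ sum to at most $\Xi$. With \eqref{eq:share},
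\[
\eta R^-(b)\le N^{-2}Z+Q(2+eS+2\Xi)+T\Xi=O(Q).
\]
By \eqref{eq:split}, every group has $\MReg_T(\cH,g)=O(K_0\sqrt T\ln N)\le2^{O(dk)}\sqrt T\log T$.

\emph{Unlimited computation.} We may assume $d\le T$, so that $\ln N=O(\log T)$. Replace Theorem~\ref{thm:ks} by Littlestone's optimal learner \cite{Lit88}, for which $M=d$. Let $n\le(T+1)^d$ be the number of leaves. Both here and inside the bettors, use $\nu_t(\lambda)=e^{z_\lambda(t)}/n$, $\nu_t(\bot)=0$, and $Z_t=|\nu_t|$. These satisfy (i)--(iii) of Lemma~\ref{lem:sample} with $K_0=d$ and $\xi_t=0$. The same proof now gives $O(d\sqrt T\log T)$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Each proof draws a sequence and two groups at random, independently of the learner's coins, and bounds the expected sum of the two regrets from below. Some fixed sequence and group then have at least half of this expected regret.

\subsection{Proof of Proposition~\ref{prop:rows}}

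Take $h_0\equiv-1$, so that $\Delta_t=y_t$. Let $L=\lfloor\log_2(T/n)\rfloor$ and $m=\lfloor n/L\rfloor\ge1$. We define procedures $\Pi_l$, each of which presents some examples and returns a row and a column.

The procedure $\Pi_0$ presents nothing and returns an unused row and an unused column. For $l\ge1$, the procedure $\Pi_l$ runs $\Pi_{l-1}$ twice and obtains $(a,b)$ and $(a',b')$. It then presents the point $a\cap b'$ for $m$ rounds with independent uniform labels. If the sum $U$ of these labels is nonnegative, it returns $(a,b)$. Otherwise it returns $(a',b')$.

Compare rows with the classifier $+1$ and columns with $-1$. The last $m$ rounds add $\sum_t(1-q_t)y_t$ to the total regret of the returned pair if $U\ge0$, and add $-\sum_tq_ty_t$ otherwise. In both cases they add $\max\{U,0\}-\sum_tq_ty_t$. By Khintchine's inequality this has expectation $\EE|U|/2\ge\sqrt{m/8}$. The choice between the two pairs is independent of earlier rounds. By induction, the pair returned by $\Pi_L$ has expected total regret at least $L\sqrt{m/8}\ge\sqrt{nL}/4$.

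Each returned group occurs in at most $Lm\le n$ rounds, and $\Pi_L$ takes $(2^L-1)m\le T$ rounds. Fill the remaining rounds with a point in an unused row and column. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Apply Fact~\ref{fact:dim}(c) to $\cD$. The last set $E=g\cap\{h\ne h'\}$ contains all $n$ contexts, so $\cD$ restricted to $E$ has Littlestone dimension at least $\lfloor\log_2n\rfloor$. Take $h_0=h$. On $E$, any group $g_1$ coincides with $a_{g_1,h'}$, and any set $\{h_1\ne h\}$ coincides with $a_{g,h_1}$. Hence on $E$,
\[
g_1\cap\{h_1\ne h_2\}=a_{g_1,h'}\cap(a_{g,h_1}\triangle a_{g,h_2}).
\]
By Fact~\ref{fact:dim}(b), if $n$ is large enough then $\cA$ shatters a tree of depth $T$ whose contexts lie in $E\subseteq g$.

Walk down this tree. At the context $x_t$, with probability $1/3$ give the label $-h(x_t)$ and follow the edge marked $1$. Otherwise give the label $h(x_t)$ and follow the edge marked $0$. Let $a_{g_1,h_1}$ realize the resulting path. Then $h_1$ is correct on every round in $g_1$, and $g_1$ includes all rounds labeled $-h(x_t)$. So the expected regret on $g_1$ is at least $\frac13\sum_t\EE[1-q_t]$. The expected regret on $g$ against $h$ is $\frac13\sum_t\EE[q_t]$. The sum is at least $T/3$. \qed

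\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\emph{The classes.} Let $p\ge64$ be a prime with $L:=\lfloor d\log_2p\rfloor\le p$. A \emph{cell} is a pair $C=(\sigma,i)$, where $\sigma$ is a binary string of length between $1$ and $L$ and $i\in\FF_p$. The cell contains the contexts $(C,w,z)$ with $w\in\FF_p^d$ and $z\in\FF_p$. For $\alpha\in\FF_p^d$, the \emph{plane} $\alpha$ of $C$ is the set of its contexts with $\langle\alpha,w\rangle=z$.

Since $2^L\le p^d$, we can assign to the strings $\pi\in\{0,1\}^L$ distinct polynomials $f_\pi$ over $\FF_p$ of degree at most $d$ with no constant term. We define two kinds of sets.
\begin{itemize}
\item For $c\in\FF_p$, the \emph{track} $(\pi,c)$ is the union of the cells $(\pi_1\cdots\pi_l,\ f_\pi(l)+c)$ for $l=1,\dots,L$.
\item The \emph{fringe} of $\pi$ consists of all cells $(\pi_1\cdots\pi_{l-1}(1-\pi_l),\ i)$ with $l\le L$ and $i\in\FF_p$. A \emph{fringe set} is a union of one plane from each cell of a fringe.
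\end{itemize}
Distinct tracks come from distinct polynomials, so they share at most $d$ cells. A track and a fringe share at most one cell, at the first position where their strings differ.

Take disjoint copies of this construction for all admissible $p$. Let $\cG$ consist of all tracks and fringe sets. Let $\cH$ consist of $h_0\equiv-1$ and the classifiers that equal $+1$ exactly on one track.

\emph{The dimension.} The tracks, together with $\emptyset$, can be learned with $d+1$ mistakes. Predict $0$ unless the examples so far force $1$. Each mistake reveals a new cell, and $d+1$ cells determine the track. The same rule learns the planes, together with $\emptyset$, with $d+1$ mistakes: the first reveals the cell, and each later one reveals an independent linear equation. So both families have Littlestone dimension at most $d+1$. Every member of $\cD$ has the form $(t_1\cap(t_2\triangle t_3))\cup(s_1\triangle s_2)$, where the $t_i$ are tracks or empty and the $s_i$ are planes or empty. By Fact~\ref{fact:dim}(b), $\Ldim(\cD)=O(d)$.

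\emph{The sequence.} Fix $p$ and put $n=\lfloor pd\ln p/6\rfloor$. Draw $\pi$, $c$, and a plane $\alpha_C$ for each cell $C$, all independently and uniformly. For $l=1,\dots,L$, visit in a fixed order the $2p$ cells whose string extends $\pi_1\cdots\pi_{l-1}$ by one bit. In each cell $C$, present $n$ independent uniform contexts. Label a context $-1$ if it lies on the plane $\alpha_C$. Otherwise label it $-1$ with probability $1/4$ and $+1$ with probability $3/4$. This takes $T'=2pLn$ rounds. The two groups are the track $a=(\pi,c)$, compared with its own classifier, and the fringe set $b$ given by $\pi$ and the planes $\alpha_C$, compared with $h_0$.

Consider a round $t$ at level $l$, and condition on the earlier examples and on $x_t$. Let $\beta_t$ be the conditional probability that $x_t$ lies on its cell's plane. The variables $\pi_l,\dots,\pi_L,c$ are still uniform, and they are independent of the planes and of $y_t$. So the current cell is on the track with probability $1/(2p)$ and in the fringe with probability $1/2$. The conditional mean of $y_t$ is $(1-3\beta_t)/2$. The round therefore adds to $R^+(a)+R^-(b)$, in conditional expectation,
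\begin{equation}\label{eq:round}
(1-q_t)\frac{1-3\beta_t}{4p}+q_t\frac{\beta_t}2\ \ge\ \frac12\Big(\frac1{2p}-\Big|\beta_t-\frac1p\Big|-\frac{3\beta_t}{2p}\Big).
\end{equation}

We show that $\beta_t$ is close to its mean $1/p$. Let $P$ be the posterior distribution of $\alpha_C$ before round $t$. For a uniform context, the events $\langle\alpha,w\rangle=z$ have probability $1/p$ and are pairwise independent. Hence $\EE(\beta_t-1/p)^2\le\EE[\max_\alpha P(\alpha)]/p$.

Let $\EE_0$ denote expectation under the law in which every label in $C$ is $-1$ with probability $1/4$, independently. Let $\Gamma_\alpha$ be the likelihood ratio of the plane $\alpha$ against this law, on the earlier examples in $C$. Each example contributes a factor $1+3/p$ to $\EE_0\Gamma_\alpha^2$. Thus
\[
\EE\max_\alpha P(\alpha)=p^{-d}\,\EE_0\max_\alpha\Gamma_\alpha\le p^{-d}\Big(\sum_\alpha\EE_0\Gamma_\alpha^2\Big)^{1/2}\le p^{-d/2}(1+3/p)^{n/2}\le p^{-d/4}\le p^{-2}.
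\]
So $\EE|\beta_t-1/p|\le p^{-3/2}\le1/(8p)$. Also $\EE[3\beta_t/(2p)]\le1/(8p)$. By \eqref{eq:round},
\[
\EE[R^+(a)+R^-(b)]\ge\frac{T'}{8p}.
\]

Now $T'=\Theta((pd\log p)^2)$. For $T$ large enough in terms of $d$, Bertrand's postulate gives an admissible $p$ with $\Omega(T)\le T'\le T$ and $\log p=\Theta(\log T)$. Fill the remaining rounds with a context from another copy. Then $T'/(8p)=\Omega(d\sqrt T\log T)$, as claimed.

Finally, $\EE T_a=\EE T_b=T'/(2p)$. By Jensen's inequality, a regret bound of $\sqrt{T_g}(\log T)^{O(1)}$ would imply $T'/p\le(\log T)^{O(1)}$, which is false for large $T$. \qed

\end{document}
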